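\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}\newcommand{\cC}{\mathcal{C}}\newcommand{\cI}{\mathcal{I}}

\title{Heavy tails in Gaussian-process surrogates:\\
short proofs of profiling degeneracy and of efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, we give short proofs of the two halves of a dichotomy of Upadhye and Mani: a
mixing law shared by a whole Gaussian-process sample cannot be learned from one realization,
whereas the index of symmetric stable observation noise is estimated efficiently by the Laplace
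marginal likelihood. The original proof of efficiency uses metric entropy, chaining, peeling and
matrix concentration. We replace all four by one summation by parts, which reduces the analysis of
the posterior mode to deterministic estimates. No assumption is added, and regression functions of
any H\"older smoothness above $3/2$ are covered. A further variance calculation improves the known
rate for the mode from $n^{-2/5}\log^6n$ to $n^{-5/12}$. At the process level, one monotone ratio
and multiplication by an independent variable replace the analytic arguments.
\end{abstract}

\section{Introduction}
A Gaussian-process (GP) surrogate can be given heavy tails by multiplying the whole process by one
random scale, as in the Student-$t$ process \citep{Shah}, or by making the observation noise
heavy-tailed \citep{Vanhatalo}. \citet{UM}, henceforth UM, showed that these choices behave in
opposite ways. With a shared scale and a free amplitude, one realization does not reveal the mixing
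law. With symmetric $\alpha$-stable noise and one input, the Laplace marginal likelihood at the
global posterior mode estimates $\alpha$ as precisely as if the regression function were known. UM
call the first statement their main result, but the second has by far the longer proof. We prove
both.

The process-level phenomenon goes back to \citet{Zellner}, and parts of it were observed for
surrogates by \citet{Tang} and \citet{Bankestad}. At the observation level, the benchmark is the
theory of \citet{DuMouchel} for independent stable samples, and the posterior mode is a penalized
M-estimator of the kind studied by \citet{Cox}. Reproducing-kernel arguments give rates for such
estimators under squared loss \citep{EL} and under convex losses \citep{Kalogridis}. The stable loss
is not convex, so one must also exclude minimizers far from the truth. The only earlier proof of
efficiency that we know is that of UM (Sections S2--S4, eleven lemmas). It locates the mode by
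entropy bounds, symmetrization, chaining and peeling, controls the Hessian by a matrix Bernstein
inequality on a grid of hyperparameters, and treats the score by chaining again.

Our tools are classical. Bounding an empirical average by a total variation times a
Kolmogorov--Smirnov distance is the inequality of \citet{Koksma}, and \citet{RW} use it to avoid
entropy calculations. \citet{EL} use integration by parts, and a norm that combines the fit with the
penalty, to bound random sums for smoothing splines. We apply these devices along the graph of the
unknown error function. The article contributes the following.
\begin{enumerate}[label=(\alph*),leftmargin=2.2em]
\item A proof of the process-level result (Theorem~\ref{thm:m1}) without Ibragimov's theorem,
analytic continuation or digamma functions. It also shows that the profile likelihood increases with
the stable index, which UM observed numerically.
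\item A proof of efficiency (Theorem~\ref{thm:m2}) in which one elementary inequality
(Lemma~\ref{lem:parts}) controls the loss, its gradient, its Hessian and the score, for all
hyperparameters at once. Smooth and rough regression functions are treated together.
\item Faster rates for the posterior mode (Proposition~\ref{prop:rates}).
\end{enumerate}
From UM we keep the direct computations of the likelihood and the predictive in (a). In (b) we keep
their overall plan (locate the mode, prove convexity near it, expand the score using symmetry), their
mollified comparison function, and their way of differentiating the log-determinant. None of their
results is assumed.

Section~\ref{sec:models} defines the models. Sections~\ref{sec:m1} and~\ref{sec:m2}, which are
independent of each other, treat the process level and the observation level.
Section~\ref{sec:end} discusses scope and open problems.

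\section{The two heavy-tailed models}\label{sec:models}
In this section, we recall the models, for inputs $x_1,\dots,x_n$ and responses $y\in\R^n$.

\textbf{M1 (process level).} Given $V$, the vector $y$ is $N_n(0,cVK_0)$. Here $V$ has a law $F$ on
$(0,\infty)$, the amplitude $c>0$ is free, and $K_0=K_0(\kappa)$ is positive definite. The GP is
$F=\delta_1$. The Student-$t$ process has $V$ inverse-gamma with shape $\nu/2$. The sub-Gaussian
$\alpha$-stable process has $V=V_{\alpha/2}$, where
$\E\exp(-\lambda V_\gamma)=\exp(-\lambda^\gamma)$ for $\gamma\in(0,1]$.

\textbf{M2 (observation level).} Here $y_i=f(x_i)+e_i$, with independent errors of density
$p_{\theta_0}$. For $\theta=(\alpha,\log\sigma)\in(0,2)\times\R$, the density $p_\theta$ has
characteristic function $\exp(-|\sigma t|^\alpha)$.

\section{Process-level mixtures: one path does not reveal the mixing law}\label{sec:m1}
In this section, we prove items (a)--(d) of the introduction of UM. Put
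\[
g_n(u)=u^{-n/2}e^{-1/(2u)},\qquad M_n(F,s)=\E\,g_n(sV),\qquad H_n(F)=\max_{s>0}M_n(F,s).
\]
The maximum exists because $g_n$ is continuous and vanishes at $0$ and $\infty$, and by dominated
convergence the same holds for $M_n(F,\cdot)$. The following lemma is a strict form, for one family
of kernels, of the theorem of \citet{Ibragimov}.

\begin{lemma}[A unique maximum]\label{lem:uni}
Let $k(t)=\exp(-at-a'e^{-t})$ with $a,a'>0$, and let $X$ have a unimodal law. Then
$m(t)=\E\,k(t+X)$ is first strictly increasing and then strictly decreasing.
\end{lemma}
\begin{proof}
After a shift, $X$ is distributed as $UW$ with $U$ uniform on $(0,1)$ and $W$ independent of $U$
(Khinchine's representation; \citealp[Section V.9]{Feller}). Since $k'$ is bounded, we may
differentiate and then integrate over $U$:
\[
\frac{m'(t)}{k(t)}=\E\Big[\frac1W\Big\{\frac{k(t+W)}{k(t)}-1\Big\}\Big],
\]
where the integrand means $k'(t)/k(t)$ if $W=0$. As $\log k$ is strictly concave, the integrand is
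strictly decreasing in $t$ for every value of $W$. So $m'/k$ is strictly decreasing. It has a zero,
because $m$ is positive and vanishes at $\pm\infty$.
\end{proof}

\begin{theorem}[Profiling degeneracy]\label{thm:m1}
Under M1, let $y\ne0$ and $b=y^\top K_0^{-1}y$.
\begin{enumerate}[label=(\roman*),leftmargin=2.4em]
\item The likelihood is $(2\pi b)^{-n/2}(\det K_0)^{-1/2}M_n(F,c/b)$. So the profile likelihood of
$F$ is proportional to the data-free quantity $H_n(F)$, the maximum-likelihood (ML) estimate
$\hat\kappa$ is that of the GP, and $\hat c=\hat sb$ with $\hat s$ a maximizer of $M_n(F,\cdot)$.
\item If $\log V$ is unimodal, then $\hat s$ is unique. This covers inverse-gamma, generalized
inverse Gaussian, slash and positive stable mixing.
\item $H_n(F)\le H_n(\delta_1)$, with equality only for degenerate $F$. Further, $H_n$ is strictly
increasing in $\nu$ for the Student-$t$ process and in $\alpha\in(0,2]$ for the stable process.
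\item The plug-in predictive of a new response or latent value is the law of
$\mu_{\rm GP}+\sigma_{\rm GP}\zeta$, where $\mu_{\rm GP}$ and $\sigma_{\rm GP}$ are the predictive
mean and standard deviation of the fitted GP. Here $\zeta=(n\hat s\tilde V)^{1/2}Z$, with
$Z\sim N(0,1)$ independent of $\tilde V$, whose law is proportional to $g_n(\hat sv)F(dv)$. The
distribution function $G$ of $\zeta$ depends only on $(n,F,\hat s)$ and has an even, continuous,
positive density.
\item For an incumbent $y^+$ and $\sigma_{\rm GP}>0$, put $z=(\mu_{\rm GP}-y^+)/\sigma_{\rm GP}$. The
probability of improvement is $G(z)$, so it orders candidates as the GP does. The upper confidence
bound of level $q$ is $\mu_{\rm GP}+G^{-1}(q)\sigma_{\rm GP}$, and the expected improvement is
$\sigma_{\rm GP}\E(z+\zeta)^+<\infty$.
\item Let $\theta_1\ne\theta_2$ be points of a metric space, with mixing laws $F_1,F_2$, and let
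$K_0$ be any known matrix for each $n$. No estimator is consistent at both $(\theta_1,c)$ and
$(\theta_2,c)$ for Lebesgue-almost every $c$. If $F_1$ and $F_2$ are not mutually singular, none is
consistent at both for even one $c$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Given $V$, the density of $y$ is $(2\pi b)^{-n/2}(\det K_0)^{-1/2}g_n(cV/b)$. Average over $V$.

(ii) Apply Lemma~\ref{lem:uni} to $k(t)=g_n(e^t)$ and $X=\log V$. In the first two examples $\log V$
has a log-concave density proportional to $\exp(\lambda t-ae^{-t}-a'e^t)$ with $a,a'\ge0$, and in the
third it is exponential. Unimodality in the stable case is due to \citet{Kanter}, and follows quickly
from his representation (his Corollary 4.1). For $\gamma<1$, this says that
$\frac\gamma{1-\gamma}\log V_\gamma$ is the sum of a standard Gumbel variable and an independent
$B(U)$, where $U$ is uniform on $(0,\pi)$ and
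\[
(1-\gamma)B(u)=\gamma\log\sin(\gamma u)+(1-\gamma)\log\sin\{(1-\gamma)u\}-\log\sin u .
\]
Euler's product gives $\log\sin u=\log u-\sum_{j\ge1}c_ju^{2j}$ with $c_j>0$. So, up to a constant,
the right side is $\sum_jc_j\{1-\gamma^{2j+1}-(1-\gamma)^{2j+1}\}u^{2j}$ (compare
\citealp{Devroye}). Hence $B$ is increasing and convex, and $B(U)$ has a decreasing density on a
half-line. Lemma~\ref{lem:uni}, with $k$ the Gumbel density and $X=-B(U)$, shows that the sum is
unimodal.

(iii) Let $F'$ be the law of $VW$, with $W>0$ independent of $V$. Then
$M_n(F',s)=\E\,M_n(F,sW)\le H_n(F)$. If $\hat s$ is unique for $F$, equality requires $sW=\hat s$
almost surely. So $H_n(F')<H_n(F)$ unless $W$ is degenerate. The first claim is the case $V=1$. Since
$H_n$ is unchanged by rescaling $V$, the others follow from (ii) and two standard factorizations into
independent variables. For $\nu'<\nu$, a gamma variable of shape $\nu'/2$ is one of shape $\nu/2$
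times a beta variable. For $\gamma'<\gamma$, Laplace transforms show that $V_{\gamma'}$ is
distributed as $V_\gamma V_{\gamma'/\gamma}^{1/\gamma}$.

(iv) Given $(y,V)$, the target is $N(\mu,cV\tau^2)$, where the kriging quantities $\mu$ and $\tau$ do
not involve $c$ or $V$. By the proof of (i), the posterior law of $V$ at $c=\hat sb$ is that of
$\tilde V$. For the GP, $\hat s=1/n$, so $\mu_{\rm GP}=\mu$ and $\sigma_{\rm GP}^2=b\tau^2/n$. This
gives the formula. The normal mixture $\zeta$ has an even, positive density, which is continuous
because $u^{-1/2}g_n(u)$ is bounded.

(v) This is read off from (iv); $\E|\zeta|<\infty$ because $u^{1/2}g_n(u)$ is bounded.

(vi) Let $a_n(s)$ be the probability, under $N_n(0,sK_0)$, that the estimator is closer to $\theta_1$
than to $\theta_2$, and let $V^{(j)}\sim F_j$. Consistency at amplitude $c$ gives
\begin{equation}\label{eq:test}
\E\,a_n(cV^{(1)})\to1,\qquad \E\,a_n(cV^{(2)})\to0 .
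\end{equation}
Suppose that this holds for almost every $c$, and take $U,V^{(1)},V^{(2)}$ independent, with $U$
uniform on $(0,1)$. Each $UV^{(j)}$ has a density. So $\E\,a_n(UV^{(1)}V^{(2)})$ tends to $1$ by
conditioning on $UV^{(2)}$, and to $0$ by conditioning on $UV^{(1)}$, a contradiction. For a single
$c$, the sum $\E\{1-a_n(cV^{(1)})\}+\E\,a_n(cV^{(2)})$ is at least the total mass of
$F_1\wedge F_2$, so \eqref{eq:test} forces $F_1\perp F_2$.
\end{proof}

\section{Observation-level mixtures: the Laplace estimate is efficient}\label{sec:m2}
In this section, we show that the score of the Laplace marginal likelihood in M2 is uniformly within
$o_p(\sqrt n)$ of the score of the model in which $f$ is known.

\subsection{The estimator and the theorem}
Write $\rho_\theta=-\log p_\theta$, with primes for derivatives in its argument. For a function $u$
on $[0,T]$, write $u_i=u(x_i)$ and $|u|^2=\sum_iu_i^2$. Let $\kappa$ be the amplitude and length-scale
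of a Mat\'ern-$5/2$ kernel, $K=K_\kappa$ its matrix at the inputs, and $\|\cdot\|_\kappa$ its
reproducing-kernel norm on $[0,T]$, which is finite exactly on the Sobolev space $H^3$. From now on
$c$ is a constant prior mean, and $\psi=(\theta,\kappa,c)$. The global posterior mode $\hat f_\psi$
minimizes
\[
Q_\psi(g)=\sum_i\rho_\theta(y_i-g_i)+\tfrac12\|g-c\|_\kappa^2,\qquad g\in H^3 .
\]
With $W=\operatorname{diag}[\rho_\theta''\{y_i-\hat f_\psi(x_i)\}]$, the Laplace log marginal
likelihood and the known-$f$ log-likelihood are
\[
L(\psi)=-Q_\psi(\hat f_\psi)-\tfrac12\log\det(I+K^{1/2}WK^{1/2}),\qquad
L_0(\theta)=-\sum_i\rho_\theta(e_i).
\]
Let $\cI(\theta)$ be the Fisher information of $p_\theta$.

\emph{Assumptions.}
\begin{enumerate}[label=(A\arabic*),leftmargin=2.8em]
\item $0\le x_1<\dots<x_n\le T$, and these points cut $[0,T]$ into intervals of length at most
$C_D/n$.
\item $\psi\in\Psi=\Theta'\times\mathcal K\times[-M,M]$, where $\Theta'\subset(0,2)\times\R$ and
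$\mathcal K\subset(0,\infty)^2$ are compact rectangles.
\item $f\in C^\beta[0,T]$ for some $\beta\in(3/2,5/2]$; that is, its derivative of order
$j=\lceil\beta\rceil-1$ is $(\beta-j)$-H\"older.
\end{enumerate}
The upper limit on $\beta$ loses nothing, since $C^{5/2}$ contains $H^3$ and every smoother H\"older
class. So the next theorem contains Proposition~5 and Theorem~7 of UM, together with their extension
to rough functions in Theorem~8 of UM.

\begin{theorem}[Efficiency]\label{thm:m2}
Assume (A1)--(A3).
\begin{enumerate}[label=(\roman*),leftmargin=2.4em]
\item There is $\eta>0$ such that the following holds for all $\psi\in\Psi$ simultaneously, with
probability tending to one. The minimizer $\hat f_\psi$ is unique, and is the only stationary point of
$Q_\psi$ in $\cC=\{g\in H^3:\max_i|g_i-f(x_i)|\le\eta\}$. Moreover
$I+K^{1/2}WK^{1/2}\succeq\frac12I$, and $\hat f_\psi$ and $L$ are continuously differentiable in
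$\psi$.
\item $\sup_{\psi\in\Psi}\|\nabla_\theta L(\psi)-\nabla L_0(\theta)\|
=O_p(n^{1-\min(\beta,2)/3})=o_p(\sqrt n)$.
\item Let $\theta_0$ be interior to a compact $\Theta\subset\Theta'$, let $\hat c$ be a statistic with
$P(|\hat c|\le M)\to1$, and let $(\hat\theta,\hat\kappa)$ maximize $L(\theta,\kappa,\hat c)$ over
$\Theta\times\mathcal K$. Then $\hat\theta$ is consistent and
\[
\sqrt n(\hat\theta-\theta_0)\Rightarrow N\{0,\cI(\theta_0)^{-1}\}.
\]
Wald intervals based on $\cI(\hat\theta)$ have the nominal coverage in the limit.
\end{enumerate}
If $f$ is a Mat\'ern-$5/2$ sample path independent of the noise, (i) and (iii) hold both conditionally
on $f$ and unconditionally.
\end{theorem}

\emph{Outline of the proof.} One Kolmogorov--Smirnov-type statistic $Z_n=O_p(\sqrt n)$ bounds every
centered sum that we meet (Lemma~\ref{lem:parts}). Given a bound on $Z_n$, parts (i) and (ii) are
deterministic. Part (iii) is then the textbook argument for independent observations.

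We use two standard analytic facts. First, $\|\cdot\|_\kappa$ is equivalent to $\|\cdot\|_{H^3}$
uniformly on $\mathcal K$, because the spectral density lies between two fixed multiples of
$(1+\omega^2)^{-3}$; and the interpolant of $v\in\R^n$ of least norm has squared norm
$v^\top K^{-1}v$ \citep[Chapters 10 and 13]{Wendland}. Second, on $[0,T]$,
\begin{equation}\label{eq:sob}
\|u\|_\infty^2\le C\|u\|_{L^2}\|u\|_{H^1},\qquad \|u'\|_\infty\le C\|u\|_{H^3},\qquad
\|u\|_{H^1}\le C\|u\|_{L^2}^{2/3}\|u\|_{H^3}^{1/3}
\end{equation}
\citep[Chapters 4 and 5]{AF}. Constants $C$ may change from line to line, but never depend on $n$,
$\psi$ or the noise.

\subsection{The stable loss and summation by parts}
Let $D_\theta(t)=\E\{\rho_\theta(e_1-t)-\rho_\theta(e_1)\}$ be the excess risk.

\begin{lemma}[The stable loss]\label{lem:loss}
The following hold uniformly over $\theta\in\Theta'$.
\begin{enumerate}[label=(\roman*),leftmargin=2.4em]
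\item $\rho_\theta(r)$ is smooth in $(\theta,r)$, even in $r$, and at least $\log(1+|r|)-C$. For each
multi-index $\mu$ and each $j\ge1$,
\[
|\partial_\theta^\mu\rho_\theta(r)|\le C\log(2+|r|),\qquad
|\partial_\theta^\mu\partial_r^j\rho_\theta(r)|\le C(1+|r|)^{-j}.
\]
\item $\log(2+|e_1|)$ has all moments, the two information identities hold, and $\cI$ is continuous
and nonsingular.
\item $w=\min_{\theta}\E\,\rho_\theta''(e_1)>0$, and $d(|t|)\le D_\theta(t)\le Ct^2$ for a
nondecreasing function $d\ge0$ that is positive on $(0,\infty)$ and tends to infinity.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The density is smooth by Fourier inversion. It is the density of a Gaussian scale mixture with
variance $2\sigma^2V_{\alpha/2}$, so it is even and positive, with $p_\theta'<0$ on $(0,\infty)$. For
$r>0$, integrate $\pi p_\theta(r)=\int_0^\infty\cos(rt)e^{-(\sigma t)^\alpha}dt$ by parts and put
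$s=rt$. This gives
\[
p_\theta(r)=\frac{\sigma^\alpha}{r^{1+\alpha}}\,\Phi\{\alpha,(\sigma/r)^\alpha\},\qquad
\Phi(\alpha,v)=\frac\alpha\pi\operatorname{Im}\int_0^\infty s^{\alpha-1}e^{is-vs^\alpha}ds .
\]
As in the classical tail expansion \citep{Zolotarev}, rotate the path to the ray $\arg s=\pi/4$. This
is allowed for $v>0$, because $|e^{is}|\le1$ and
$\operatorname{Re}s^\alpha\ge|s|^\alpha\cos(\alpha\pi/4)>0$ in the sector. On the ray,
$|e^{is-vs^\alpha}|\le e^{-|s|/\sqrt2}$ for all $v\ge0$. So $\Phi$ extends smoothly to
$(0,2)\times[0,\infty)$, and it stays positive, since
$\Phi(\alpha,0)=\Gamma(1+\alpha)\sin(\pi\alpha/2)/\pi$. On $r\ge1$, the function $(\sigma/r)^\alpha$
and each of its derivatives in $(\theta,\log r)$ are bounded. The same is therefore true of
$\rho_\theta(r)-(1+\alpha)\log r$. This gives the bounds for $|r|\ge1$, and compactness gives them for
$|r|\le1$.

(ii) We have just shown that $p_\theta(r)\le C(1+|r|)^{-1-\alpha}$, locally uniformly in $\theta$.
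This gives the moments and, with (i), lets us differentiate $\int p_\theta=1$ twice and shows that
$\cI$ is continuous. The function $\partial_\alpha\rho_\theta$ is unbounded, whereas
$\partial_{\log\sigma}\rho_\theta=1-r\rho_\theta'$ is bounded and equals $1$ at $r=0$. So the two
scores are linearly independent.

(iii) Write $p=p_{\theta_0}$. Both $\rho_\theta'$ and $-p'$ are odd and positive on $(0,\infty)$. Hence
$\E\,\rho_\theta''(e_1)=-\int\rho_\theta'p'>0$, and
\[
D_\theta'(t)=\int_0^\infty\rho_\theta'(r)\{p(r-t)-p(r+t)\}\,dr>0\qquad(t>0).
\]
Also $D_\theta$ is even, $D_\theta(0)=0$, $|D_\theta''|\le C$ and
$D_\theta(t)\ge\E\log(1+|e_1-t|)-C$. Take $d=\min_\theta D_\theta$ and use continuity on the compact
set $\Theta'$.
\end{proof}

Now put
\[
\xi_i(r)=\mathbf 1\{e_i\le r\}-P(e_i\le r),\qquad
B_n(x)=\sup_r\Big|\sum_{x_i\le x}\xi_i(r)\Big|,\qquad Z_n=B_n(T)+\|B_n\|_{L^2}.
\]
The Dvoretzky--Kiefer--Wolfowitz inequality \citep{Massart} states that
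$P\{\sup_r|\sum_{i\le k}\xi_i(r)|>z\sqrt k\}\le2e^{-2z^2}$. Hence $\E B_n(x)^2\le n$ for each $x$, and
\begin{equation}\label{eq:Z}
\E Z_n\le(1+\sqrt T)\sqrt n .
\end{equation}

\begin{lemma}[Summation by parts]\label{lem:parts}
For every realization of the noise, every $h\in C^1[0,T]$, every $\chi\in C^1(\R)$ with
$\chi'\in L^1$, and every $\theta\in\Theta'$,
\begin{align}
\Big|\sum_i\{\chi(e_i)-\E\chi(e_1)\}h_i\Big|&\le CZ_n\|\chi'\|_{L^1}\|h\|_{H^1},\label{eq:lin}\\
\Big|\sum_i\{\rho_\theta(e_i-h_i)-\rho_\theta(e_i)-D_\theta(h_i)\}\Big|&\le CZ_n\|h\|_{H^1}.
\label{eq:nonlin}
\end{align}
\end{lemma}
\begin{proof}
We have
\begin{equation}\label{eq:koksma}
\chi(e_i)-\E\chi(e_1)=-\int\xi_i(r)\chi'(r)\,dr ,
\end{equation}
so the sum of these terms over $x_i\le x$ is at most $B_n(x)\|\chi'\|_{L^1}$ in absolute value. Next,
for $C^1$ functions $G_i$ with $G_i(0)=0$, the fundamental theorem of calculus gives
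\[
\sum_iG_i(h_i)=\int_0^{h(T)}\sum_iG_i'(t)\,dt-\int_0^T\sum_{x_i\le x}G_i'\{h(x)\}\,h'(x)\,dx .
\]
If $|\sum_{x_i\le x}G_i'(t)|\le\tau B_n(x)$ for all $x$ and $t$, this is at most
$\tau Z_n\{|h(T)|+\|h'\|_{L^2}\}$ in absolute value. For \eqref{eq:lin}, take
$G_i(t)=t\{\chi(e_i)-\E\chi(e_1)\}$. For \eqref{eq:nonlin}, take
$G_i(t)=\rho_\theta(e_i-t)-\rho_\theta(e_i)-D_\theta(t)$. Then $G_i'(t)$ is \eqref{eq:koksma} with
$\chi=-\rho_\theta'(\cdot-t)$, and $\|\chi'\|_{L^1}=\|\rho_\theta''\|_{L^1}\le C$ whatever $t$ is.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:m2}}
We measure errors in the norm $\|u\|_*^2=|u|^2+\|u\|_{H^3}^2$. Comparing $u(x)$ with its value at the
nearest input gives $\|u\|_{L^2}^2\le Cn^{-1}|u|^2+Cn^{-2}\|u'\|_\infty^2$ by (A1). So
\eqref{eq:sob} yields
\begin{equation}\label{eq:norm}
\|u\|_{L^2}\le Cn^{-1/2}\|u\|_*,\qquad \|u\|_\infty+\|u\|_{H^1}\le Cn^{-1/3}\|u\|_* .
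\end{equation}

Since $f$ need not lie in $H^3$, we smooth it. Extend $f$ beyond each endpoint by its Taylor
polynomial of degree $\lceil\beta\rceil-1$. Let $\bar f$ be its convolution, at bandwidth $n^{-1/6}$,
with a smooth compactly supported kernel that reproduces quadratics. For $0\le j\le3$, the derivative
$\bar f^{(j)}(x)$ differs by $O(n^{(j-\beta)/6})$ from that of the Taylor polynomial of $f$ at $x$.
Hence $a=\bar f-f$ satisfies
\begin{equation}\label{eq:approx}
n^{1/2}\|a\|_\infty+n^{1/3}\|a\|_{H^1}+\|\bar f\|_{H^3}\le CA_n,\qquad
A_n=n^{(3-\beta)/6}=o(n^{1/4}).
\end{equation}

Fix $\lambda>0$. In Steps 1--4 we assume that $Z_n\le\lambda\sqrt n$, let $C$ depend on $\lambda$, and
take $n$ above a nonrandom threshold that does not depend on $\psi$. By \eqref{eq:Z}, the excluded
event has probability at most $(1+\sqrt T)/\lambda$, so this suffices for (i) and (ii). Put
$\eta=w/(2\sup_{\theta,r}|\rho_\theta'''(r)|)$. Minimizers of $Q_\psi$ exist, because they correspond
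by least-norm interpolation to minimizers of the continuous, coercive function
\[
q_\psi(v)=\sum_i\rho_\theta(y_i-v_i)+\tfrac12(v-c\mathbf1)^\top K^{-1}(v-c\mathbf1),\qquad v\in\R^n .
\]

\medskip\emph{Step 1: every minimizer is uniformly within $\eta$ of $f$.} Let $g$ be a minimizer, and
put
\[
h=g-f,\qquad S=\|h\|_\infty,\qquad \cE=1+\sum_iD_\theta(h_i)+\|g\|_{H^3}^2 .
\]
Suppose that $S\ge\eta$. Apply \eqref{eq:nonlin} to both sides of $Q_\psi(g)\le Q_\psi(\bar f)$. Since
$\sum_iD_\theta(a_i)+\|\bar f\|_{H^3}^2\le C\sqrt n$ and $\|a\|_{H^1}\le C$ by \eqref{eq:approx}, we
obtain
\[
\cE\le C\sqrt n\,(1+\|g\|_{H^1})\le C\sqrt n\,S^{2/3}\cE^{1/6},
\]
where the last step uses \eqref{eq:sob} and $1+\|g\|_{L^2}\le CS$. The first inequality gives
$\cE\le Cn$, and the second gives $\cE\le Cn^{3/5}S^{4/5}$.

On the other hand, $S+\|h'\|_\infty\le C\cE^{1/2}$. So $|h(x)|\ge S/2$ on a subinterval of $[0,T]$ of
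length $S/(C\cE^{1/2})$. This length is at least $1/(C\sqrt n)$, so by (A1) the subinterval contains at
least $nS/(C\cE^{1/2})$ inputs. Each contributes at least $d(S/2)$ to $\cE$. Therefore
\begin{equation}\label{eq:key}
d(S/2)\le\frac{C\cE^{3/2}}{nS}\le C\Big(\frac S{\sqrt n}\Big)^{1/5}.
\end{equation}
The right side is bounded, because $S\le C\cE^{1/2}\le C\sqrt n$. As $d$ tends to infinity, it follows
that $S\le C$. But then \eqref{eq:key} gives $0<d(\eta/2)\le Cn^{-1/10}$, which is false for large $n$.
Hence $S<\eta$.

\medskip\emph{Step 2: $Q_\psi$ is strongly convex on $\cC$.} Let $g\in\cC$ and $u\in H^3$. By the
choice of $\eta$, we have $\rho_\theta''(y_i-g_i)\ge\rho_\theta''(e_i)-w/2$. Apply \eqref{eq:lin} with
$\chi=\rho_\theta''$ to the function $u^2$, for which
$\|u^2\|_{H^1}\le2\|u\|_\infty\|u\|_{H^1}\le Cn^{-2/3}\|u\|_*^2$. The second derivative of $Q_\psi$ at
$g$ in the direction $u$ is then
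\begin{align}
\sum_i\rho_\theta''(y_i-g_i)u_i^2+\|u\|_\kappa^2
&\ge\tfrac w2|u|^2+\|u\|_\kappa^2-Cn^{-1/6}\|u\|_*^2\notag\\
&\ge\tfrac w4|u|^2+\tfrac12\|u\|_\kappa^2\ \ge\ \|u\|_*^2/C .\label{eq:convex}
\end{align}
The set $\cC$ is convex and contains every minimizer. So the minimizer is unique, and it is the only
stationary point in $\cC$.

Let $\hat v$ be its vector of values, and let $J=K^{-1}+W$ be the Hessian of $q_\psi$ at $\hat v$. Take
for $u$ the least-norm interpolant of $v\in\R^n$. Then \eqref{eq:convex} and \eqref{eq:norm} give
\begin{equation}\label{eq:J}
v^\top Jv\ge\tfrac12v^\top K^{-1}v,\qquad v^\top Jv\ge|v|^2/C,\qquad
v^\top Jv\ge n^{2/3}\max_iv_i^2/C .
\end{equation}
The first bound says that $I+K^{1/2}WK^{1/2}\succeq\frac12I$. By the implicit function theorem,
$\hat v$ continues to a smooth local branch of stationary points. The branch stays in $\cC$ because
$S<\eta$, so it consists of global modes. This proves (i).

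\medskip\emph{Step 3: a rate.} Put $u=\hat f_\psi-\bar f$. Both $\hat f_\psi$ and $\bar f$ lie in
$\cC$, and $Q_\psi(\hat f_\psi)\le Q_\psi(\bar f)$. Taylor's formula at $\bar f$, with
\eqref{eq:convex} and then \eqref{eq:approx}, gives
\begin{equation}\label{eq:rate}
\|u\|_*^2/C\le\sum_i\rho_\theta'(e_i-a_i)u_i-\langle\bar f-c,u\rangle_\kappa
\le\Big|\sum_i\rho_\theta'(e_i)u_i\Big|+CA_n\|u\|_* .
\end{equation}
Since $\rho_\theta'$ is odd, $\E\rho_\theta'(e_1)=0$. So the last sum is at most $Cn^{1/6}\|u\|_*$ by
\eqref{eq:lin} and \eqref{eq:norm}. Thus $\|u\|_*\le CR_n$, where $R_n=\max(A_n,n^{1/6})$. For
$h=\hat f_\psi-f=u+a$ we conclude that
\begin{equation}\label{eq:h}
|h|\le CR_n,\qquad \|h\|_{H^1}\le Cn^{-1/3}R_n .
\end{equation}

\medskip\emph{Step 4: the score.} Let $\partial$ be the derivative in one coordinate of $\theta$, and
let $s=\partial\rho_\theta$. As $\hat v$ is stationary and $K$ does not depend on $\theta$,
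\[
\partial L_0-\partial L=\sum_i\{s(e_i-h_i)-s(e_i)\}+\tfrac12\sum_i(J^{-1})_{ii}\,\partial W_{ii}.
\]
The first sum is $-\sum_is'(e_i)h_i+O(|h|^2)$. Since $s'$ is odd, \eqref{eq:lin} and \eqref{eq:h} bound
it by $Cn^{1/6}R_n+CR_n^2\le CR_n^2$.

For the second sum, \eqref{eq:J} gives $\|J^{-1}\|\le C$ and
$(J^{-1})_{ii}=\max_{v\ne0}v_i^2/(v^\top Jv)\le Cn^{-2/3}$. Differentiating $\nabla q_\psi(\hat v)=0$
shows that $J\,\partial\hat v$ has the bounded entries $s'(y_i-\hat v_i)$. Hence
$|\partial\hat v|\le C\sqrt n$, and $\sum_i|\partial W_{ii}|\le C\sum_i(1+|\partial\hat v_i|)\le Cn$.
So the second sum is at most $Cn^{1/3}\le CR_n^2$ in absolute value. As
$R_n^2=n^{1-\min(\beta,2)/3}$, this proves (ii).

\medskip\emph{Step 5: efficiency.} By Lemma~\ref{lem:loss} and the uniform law of large numbers for
continuous functions with an integrable envelope \citep[Example 19.8]{vdV}, $L_0/n$ and its Hessian
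converge in probability to their continuous expectations, uniformly on $\Theta'$. The limit of $L_0/n$
is maximized only at $\theta_0$, because the densities $p_\theta$ are distinct.

We have $L(\hat\theta,\hat\kappa,\hat c)\ge L(\theta_0,\hat\kappa,\hat c)$. Integrating (ii) along the
segment from $\theta_0$ to $\hat\theta$, which lies in $\Theta'$, gives
$L_0(\hat\theta)\ge L_0(\theta_0)-o_p(\sqrt n)$. So $\hat\theta\to\theta_0$ in probability. With
probability tending to one, $\hat\theta$ is then interior to $\Theta$, and by (ii),
\[
0=\nabla L_0(\hat\theta)+o_p(\sqrt n)
=\nabla L_0(\theta_0)-n\{\cI(\theta_0)+o_p(1)\}(\hat\theta-\theta_0)+o_p(\sqrt n).
\]
The central limit theorem for $\nabla L_0(\theta_0)$ and the continuity of $\cI$ give (iii).

Finally, the second mean-square derivative of a Mat\'ern-$5/2$ process has spectral density
$O\{(1+\omega^2)^{-1}\}$, so its Gaussian increments have variance $O(|x-x'|)$. By Kolmogorov's
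criterion it has a version that is H\"older of every order below $1/2$. Integrating twice gives a
version of $f$ that satisfies (A3) for every $\beta<5/2$. So (i) and (iii) hold given $f$. Neither
$\eta$ nor the limit law depends on $f$, and bounded convergence removes the conditioning. \qed

\subsection{Faster rates for the posterior mode}
Theorem~\ref{thm:m2} needs only the crude bound \eqref{eq:h}. Changing one estimate in Step~3 recovers
and improves the rates in Theorems~6 and~8 of UM. The new estimate is the reproducing-kernel variance
bound of \citet[Lemma 1]{EL}, made uniform in $\theta$ by \eqref{eq:koksma}.

\begin{proposition}[Rates]\label{prop:rates}
Under (A1)--(A3), uniformly over $\psi\in\Psi$,
\[
n^{-1/2}|\hat f_\psi-f|=O_p(n^{-\beta/6}),\quad
\|\hat f_\psi\|_{H^3}=O_p(n^{(3-\beta)/6}),\quad
\|\hat f_\psi-f\|_\infty=O_p(n^{-(2\beta-1)/12}).
\]
For $f\in H^3$, the three rates are $n^{-5/12}$, $n^{1/12}$ and $n^{-1/3}$.
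\end{proposition}
\begin{proof}
By \eqref{eq:sob} and \eqref{eq:norm}, $\|u\|_\infty\le Cn^{-5/12}\|u\|_*$ on $H^3$. So
$u_i=\langle k_i,u\rangle_*$ for nonrandom $k_i\in H^3$ with $\|k_i\|_*\le Cn^{-5/12}$. By
\eqref{eq:koksma} and Lemma~\ref{lem:loss}(i), for all $\theta$ and $u$,
\[
\Big|\sum_i\rho_\theta'(e_i)u_i\Big|\le CY_n\|u\|_*,\qquad
Y_n=\int\Big\|\sum_i\xi_i(r)k_i\Big\|_*\frac{dr}{1+r^2}.
\]
The $\xi_i(r)$ are independent, centered and bounded by $1$, so
$\E Y_n\le\pi(\sum_i\|k_i\|_*^2)^{1/2}\le Cn^{1/12}\le CA_n$. Now \eqref{eq:rate} gives
$\sup_\psi\|\hat f_\psi-\bar f\|_*=O_p(A_n)$, and the three rates follow with \eqref{eq:approx}.
\end{proof}

\begin{remark}[Approximate modes and subsamples]
Steps 1 and 3 use minimality only through $Q_\psi(g)\le Q_\psi(\bar f)$, and they absorb an additive
constant in this inequality. So the rates hold for any $g_\psi$ with
$\sup_\psi\{Q_\psi(g_\psi)-Q_\psi(\bar f)\}\le O_p(1)$, and for $f\in H^3$ one may take $\bar f=f$. They
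also hold for the mode computed from every second input, since those inputs again satisfy (A1).
\end{remark}

\section{Concluding remarks}\label{sec:end}
The efficiency proof is short because efficiency does not need a sharp analysis of the mode. Summation
by parts costs a full derivative of the error, but the Mat\'ern-$5/2$ penalty controls three. Since
$Z_n$ involves neither the hyperparameters nor the fitted function, uniformity in both needs no
further argument.

\paragraph{Scope.} Stability of the noise is used only in Lemma~\ref{lem:loss}. For Student-$t$ noise
with $\theta=(\nu,\log\sigma)$, the function $\rho_\theta(r)-(1+\nu)\log r$ is smooth in
$(\theta,r^{-2})$, and the proof of that lemma goes through. So Theorem~\ref{thm:m2} and
Proposition~\ref{prop:rates} also hold for the GP with Student-$t$ likelihood, for $\nu$ in a compact
subinterval of $(0,\infty)$. As in UM, the observation-level results concern one input, compact
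hyperparameter sets and the global mode.

\paragraph{Open problems.} Three questions raised by UM are not settled here.
\begin{enumerate}[label=(\alph*),leftmargin=2.2em]
\item Proposition~\ref{prop:rates} attains the rate $n^{-5/12}$ that they anticipated, but we prove no
matching lower bound.
\item We do not know whether efficiency fails for $\beta\le3/2$.
\item We do not show that a numerical solver reaches the global mode.
\end{enumerate}

\end{document}
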